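# THE COST OF PROJECTION IN THE STABLE GRADIENT PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

The stable gradient projection method solves a linear system for the multipliers at every step, and in return its local rate depends only on the curvature along the constraints. We ask how much of this work can be saved when the Jacobian is available only through products with vectors. We consider smooth convex problems of unrestricted dimension with linear constraints and strong convexity on the admissible set. For high accuracy, and condition numbers bounded away from one, the number of products needed by deterministic methods is found to within an absolute factor. It contains the logarithm of the ratio of the full to the tangential curvature. For convex quadratic problems we also find the leading constant as this ratio increases. With an indefinite Hessian, the constant doubles for methods with constant coefficients, one gradient per step and a prescribed rate per step.

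## INTRODUCTION

The barrier-projective methods of Evtushenko and Zhadan [1] rest on a stable version of gradient projection for minimizing $f(x)$ subject to $g(x)=0$. Related schemes appear in [2] and are now studied as landing methods [3]. The convergence proof in [1] shows that the spectrum of the linearized method involves only the restriction of the Hessian of the Lagrange function to the tangent subspace. The other blocks of the Hessian may be arbitrarily large. The price is the exact solution of a linear system with matrix $g_xg_x^\top$ at each step. Since consecutive systems are close, one might hope to keep the same property with a few warm-started inner iterations. We show that this is impossible, and determine how many iterations are needed.

Let the restricted Hessian have its spectrum in $[\mu,\ell]$, let the full Hessian have norm at most $M$, and let $\kappa$ bound the condition number of $g_x$. The closest earlier results concern linear constraints. If $\mu$ and $\ell$ bound the curvature in the whole space, relative accuracy $\varepsilon$ costs of the order of $\kappa\sqrt{\ell/\mu}\,\ln(1/\varepsilon)$ products with $g_x$ and $g_x^\top$ (Salim et al. [4], with the lower bound of Scaman et al. [5]). For consensus constraints, with $\mu$ and $\ell$ referring only to the admissible set, Ye et al. [6] obtained an upper bound which is larger by the factor $\ln(M/\mu)$. Their bound does not require convexity outside that set.

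We prove three results.

1. Let the constraints be linear and $f$ convex, with the curvature bounds holding globally. If $\kappa\ge2$, $\ell\ge2\mu$, $M\ge9\ell$ and $\varepsilon\le(\mu/M)^2$, the number of products needed by deterministic methods in unrestricted dimension is of exact order
$$\kappa\sqrt{\ell/\mu}\;\ln(M/\ell)\,\ln(1/\varepsilon).$$
Thus, on this class, the term $\ln(M/\ell)$ in $\ln(M/\mu)=\ln(M/\ell)+\ln(\ell/\mu)$ is unavoidable, while the other term can be removed. A local upper bound of the same order holds for non-linear constraints under the regularity and second-order conditions of [1].

2. If $M$ is not bounded, a fixed reduction of the error can cost a deterministic method $m/2-O(1)$ gradients and products, where $m$ is the number of constraints. This happens with $\kappa$ and $\ell/\mu$ fixed and a two-dimensional admissible set. For comparison, $m$ products give the entire Jacobian.

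3. Consider methods with constant coefficients and one gradient per step. To come close to the best rate available with exact projection, they need as many inner iterations as reduce the residual of the linear system by a factor of order $(\ell/M)^2$. This number is also sufficient. For a positive semi-definite Hessian, a factor of order $\ell/M$ suffices.

Several tools are borrowed. Chain quadratics and the adaptive choice of coordinates come from [7, 8] (for linear constraints see [9]). The idea of placing consecutive links of a chain far apart comes from [5, 10]. The use of conformal mapping to bound a rate of convergence follows [11, 12]. The upper bounds use the momentum schemes of [8, 13], inexact models as in [14], and the absorption of tracking errors by Bregman distances as in [15]. The logarithm in the lower bound comes from the construction of Section 2, in which the objective couples null vectors of the Jacobian only through their exponentially small tails.

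## 1. THE STABLE METHOD WITH INEXACT MULTIPLIERS

Consider the problem
$$\min_{x\in X}f(x),\qquad X=\{x\in\mathbb E^n:\ g(x)=0_m\},\qquad m<n. \tag{1.1}$$
Put $L(x,u)=f(x)+u^\top g(x)$ and $\Gamma(x)=g_x(x)g_x^\top(x)$. Let $[x_*,u_*]$ be a Kuhn–Tucker point and $A=g_x(x_*)$. We write $P$ for the orthogonal projector onto $\ker A$, and $P^\perp=I-P$. Throughout, $0<\mu<\ell\le M$ and $\kappa>1$. Two classes of problems will be used.

**Condition 1.** *The functions $f$ and $g$ are twice continuously differentiable, the spectrum of $AA^\top$ lies in $[1,\kappa^2]$, and $H=L_{xx}(x_*,u_*)$ satisfies*
$$\|H\|\le M,\qquad \mu\|h\|^2\le\langle h,Hh\rangle\le\ell\|h\|^2\quad\text{for } h\in\ker A .$$

After $g$ is multiplied by a constant, every problem (1.1) satisfying the hypotheses of [1, Theorem 3] satisfies Condition 1 for some $\mu,\ell,M,\kappa$.

**Condition 2.** *We have $g(x)=Ax-b$, with the spectrum of $AA^\top$ in $[1,\kappa^2]$. The function $f$ is convex and has an $M$-Lipschitz gradient. Its restriction to $X$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient.*

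We use the notation
$$Q=\frac M\ell,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \rho_*=\frac{\sqrt\ell-\sqrt\mu}{\sqrt\ell+\sqrt\mu},\qquad \Lambda=\frac{\ln Q}{\ln(1/q)} .$$
The error of the initial pair $x=0$, $u=0$ is measured by
$$R=\|x_*\|+\|A^\top u_*\|/M=\|x_*\|+\|f_x(x_*)\|/M .$$

A sequence *converges with ratio* $\rho<1$ if $\limsup\|x_k-x_*\|^{1/k}\le\rho$. By Ostrowski's theorem [16], a continuously differentiable iteration has this property near a fixed point if its derivative there has spectral radius at most $\rho$.

With the identity transformation of the space, the method of [1] is
$$x_{k+1}=x_k-\alpha L_x(x_k,u_k),\qquad \Gamma(x_k)u_k=\tau g(x_k)-g_x(x_k)f_x(x_k). \tag{1.2}$$
For $\alpha=1/\tau=2/(\ell+\mu)$ it converges locally with ratio $(\ell-\mu)/(\ell+\mu)$, whatever the values of $M$ and $\kappa$.

To solve the linear system approximately, let $T_d$ be the Chebyshev polynomial of degree $d$, and put
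$$\delta_d=\Bigl[T_d\Bigl(\frac{\kappa^2+1}{\kappa^2-1}\Bigr)\Bigr]^{-1},\qquad \pi_d(\lambda)=\delta_dT_d\Bigl(\frac{\kappa^2+1-2\lambda}{\kappa^2-1}\Bigr),\qquad \sigma_d(\lambda)=\frac{1-\pi_d(\lambda)}\lambda .$$
Then $q^d\le\delta_d\le2q^d$, $\pi_d(0)=1$, and $|\pi_d|\le\delta_d$ on $[1,\kappa^2]$. By Chebyshev's extremal property, every real polynomial $K$ of degree at most $d$ satisfies
$$|K(0)|\le\delta_d^{-1}\max_{1\le\lambda\le\kappa^2}|K(\lambda)|. \tag{1.3}$$

For $d\ge1$ and a displacement $e\in\mathbb E^n$, define the step $[x^+,u^+]=\Phi(x,u;e)$ by
$$\begin{aligned}u^+&=u+\alpha^{-1}\sigma_d(\Gamma(x))\bigl[g(x)+g_x(x)\bigl(e-\alpha L_x(x,u)\bigr)\bigr],\\ x^+&=x+e-\alpha L_x(x,u^+).\end{aligned} \tag{1.4}$$
When $e=0$, this is (1.2) with $\tau=1/\alpha$ and $d$ Chebyshev iterations started at $u$. It uses one gradient of $f$ and $2d+2$ products, if an evaluation of $g$ counts as a product.

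Suppose that the constraints are linear. Measure $x$ from $x_*$, and put
$$v=\alpha A^\top(u-u_*),\qquad \varphi(x)=L(x_*+x,u_*)-f(x_*),\qquad F=\pi_d(A^\top A).$$
Then $F=P+E$, where $E=P^\perp EP^\perp$ is symmetric and $\|E\|\le\delta_d$. Since $A^\top\sigma_d(AA^\top)A=I-F$, the step becomes
$$z=x+e-\alpha\varphi_x(x)-v,\qquad x^+=Fz,\qquad v^+=v+(I-F)z. \tag{1.5}$$
With $r=P^\perp(x+e-\alpha\varphi_x(x))$, this is equivalent to
$$Px^+=P(x+e-\alpha\varphi_x(x)),\qquad P^\perp x^+=E(r-v),\qquad v^+=r-P^\perp x^+. \tag{1.6}$$

For non-linear constraints, the square bracket in (1.4) vanishes at $(x_*,u_*;0)$. Hence, under Condition 1, the derivative of $\Phi$ at this point is given by (1.5) with $\varphi(x)=\frac12\langle x,Hx\rangle$.

## 2. A LOWER BOUND FOR ARBITRARY DETERMINISTIC METHODS

In this section the constraints are linear.

**Definition 1.** *A deterministic method is given $n,m,b,\mu,\ell,M,\kappa$, makes finitely many calls, and returns a point $\tilde x$. A gradient call gives $f(x)$ and $f_x(x)$. A product gives $Ax$ or $A^\top u$. The kind and argument of each call, and the output, may depend in any way on the preceding answers.*

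This allows unlimited memory, arbitrary warm starts, and adaptive inner solvers such as conjugate gradients. Let $p_0=p_0(\kappa)$ be the least non-negative integer with $q^{2p_0+2}\le(1-q^2)/2$.

**Theorem 1.** *Let $s,k,N$ be positive integers with $2s\le\Lambda$, and let*
$$m\ge4k(s+p_0)+N+1,\qquad n=m+2k .$$
*Suppose that every run of a deterministic method has at most $N$ calls, and has either fewer than $4sk$ products or fewer than $k$ gradient calls. Then there is a problem with $b=0$ and a strongly convex quadratic $f$, satisfying Conditions 1 and 2, for which*
$$\|\tilde x-x_*\|\ge\rho_*^k\|x_*\|/\sqrt2\ge\rho_*^kR/5>0. \tag{2.1}$$

**Proof.** We construct a model problem, and then choose coordinates in response to the method.

*The constraints.* Put $p=s+p_0$. A block consists of variables $x^{-p},\dots,x^p$ and the $2p$ constraints
$$\tfrac{\kappa+1}2\,x^{j}-\tfrac{\kappa-1}2\,x^{j-1}=0,\qquad \tfrac{\kappa+1}2\,x^{-j}-\tfrac{\kappa-1}2\,x^{-j+1}=0,\qquad 1\le j\le p .$$
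The Gram matrix of these rows has diagonal entries $(\kappa^2+1)/2$. Each of its rows has at most two other non-zero entries, of modulus at most $(\kappa^2-1)/4$. By Gershgorin's theorem its spectrum lies in $[1,\kappa^2]$.

The null space of the block is spanned by the unit vector $\psi$ with $\psi^j$ proportional to $q^{|j|}$. Each of the tails $j\le-s$ and $j\ge s$ has mass
$$w=\sum_{j=s}^p(\psi^j)^2\ge\frac{q^{2s}(1-q^{2p_0+2})}{1+q^2}\ge\frac{q^{2s}}2\ge\frac1{2Q}.$$
Let $h^-$ and $h^+$ be the restrictions of $\psi/w$ to these two tails. Then $\langle h^\pm,\psi\rangle=1$ and $\|h^\pm\|^2=1/w\le2Q$.

Take $2k$ blocks, with vectors $\psi_i$ and $h_i^\pm$. Add $m-4kp\ge N+1$ spare variables, each with its own constraint setting it to zero. This defines an $m\times n$ matrix $A$ with the required spectrum.

*The objective.* Put
$$f(x)=\frac\mu2\|x\|^2+\frac{\ell-\mu}8\Bigl[(\langle h_1^-,x\rangle-1)^2+\sum_{i=1}^{2k-1}\langle h_i^+-h_{i+1}^-,x\rangle^2+(1-\rho_*)\langle h_{2k}^+,x\rangle^2\Bigr].$$
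The linear forms in the bracket have disjoint supports and squared norms at most $4Q$. The eigenvalues of the Hessian therefore lie between $\mu$ and $\mu+(\ell-\mu)Q\le M$.

At an admissible point $x=\sum t_i\psi_i$, the bracket equals
$$(t_1-1)^2+\sum_{i=1}^{2k-1}(t_i-t_{i+1})^2+(1-\rho_*)t_{2k}^2 .$$
Its quadratic part is at most $4\sum t_i^2$, so the restricted Hessian has its spectrum in $[\mu,\ell]$. The conditions for a minimum are
$$4\mu t_i+(\ell-\mu)(2t_i-t_{i-1}-t_{i+1})=0,\qquad t_0=1,\qquad t_{2k+1}=\rho_*t_{2k},$$
and their solution is $t_i=\rho_*^i$. Consequently, every point $x$ which vanishes on the last $k$ blocks satisfies
$$\|x-x_*\|^2\ge\frac{\rho_*^{2k}}{1+\rho_*^{2k}}\|x_*\|^2\ge\frac{\rho_*^{2k}}2\|x_*\|^2. \tag{2.2}$$

Also, $\|x_*\|\ge\rho_*\ge(\ell-\mu)/(4\ell)$, and so
$$\|f_x(0)\|\le(\ell-\mu)\sqrt{2Q}/4\le\sqrt2\,M\|x_*\| .$$
Hence $R\le(2+\sqrt2)\|x_*\|$, which gives the second inequality in (2.1).

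*The spread of information.* Arrange the variables and constraints of the blocks in one list, block after block. Within a block, list $x^{-p},\dots,x^p$ in order and put each constraint between the two variables it involves. At each stage, an initial segment of this list and some spare variables, together with their constraints, will be called *open*. Initially the segment ends at $x^{-s}$ of the first block.

Suppose that the segment ends in block $i\le k$, at or after $x^{-s}$, and that the argument of a call is supported on open elements. The answer is supported on open elements after the following update.

* For a product, extend the segment by one element, unless it has reached the end of the block.
* For a gradient call made before the segment reaches $x^s$ of block $i$, make no change. Indeed, in this case $\langle h_i^+-h_{i+1}^-,x\rangle=0$.
* For any other gradient call, extend the segment to $x^{-s}$ of block $i+1$.

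The distance in the list from $x^{-s}$ to $x^s$ is $4s$. Entering block $k+1$ therefore takes at least $4sk$ products and at least $k$ gradient calls.

*The choice of coordinates.* We run the method on the function $f(U^\top x)$ and the matrix $VAU^\top$, where $U$ and $V$ are orthogonal. The column of $U$ or $V$ corresponding to an element is chosen only when that element is opened.

At each call, first open a new spare variable and its constraint. Choose the new columns orthonormal to the old ones, in such a way that the argument lies in the span of the chosen columns of $U$ or of $V$, as appropriate. In the model coordinates the argument is now determined and is supported on open elements. Update the segment as above, extend the two orthonormal systems arbitrarily to the newly opened elements, and return the answer.

These answers are correct for every orthogonal completion of $U$ and $V$. By the hypothesis on the method, block $k+1$ is never entered. Use one more spare variable to treat $\tilde x$ in the same way, and complete $U$ and $V$. Then $U^\top\tilde x$ vanishes on the last $k$ blocks, and (2.2) proves (2.1). □

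**Corollary 1.** *Fix $\mu,\ell,\kappa$, and let $n=m+2$. For sufficiently large $M$, no deterministic method making fewer than $m/2-2p_0-4$ calls guarantees $\|\tilde x-x_*\|<\rho_*\|x_*\|/\sqrt2$ on the quadratic problems with $x_*\ne0$ which satisfy Condition 2.*

**Proof.** Apply Theorem 1 with $k=1$, $s=\lfloor(m-4p_0)/8\rfloor$, $N=4s-1$ and $M\ge\ell q^{-2s}$. □

On the problems of Theorem 1, method (1.2) started at zero achieves this reduction in a number of steps depending only on $\ell/\mu$. Thus its independence of $M$ costs, to within a factor of about two, as many calls as it takes to recover the whole Jacobian.

## 3. STATIONARY METHODS WITH AN INDEFINITE HESSIAN

Theorem 1 charges about $2\Lambda$ products for each reduction of the error by the factor $\rho_*$, and it uses only convex problems. Condition 1 also allows $H$ to be indefinite. For methods with constant coefficients this doubles the bound, and two variables are enough to show it. Let the constraints be $Ax=0$.

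**Definition 2.** *A method is stationary of degree $d$ if, when started at zero, it evaluates the gradient at the points*
$$y_0=0,\qquad y_k=-\sum_{j=1}^kK_j(A^\top A)f_x(y_{k-j}), \tag{3.1}$$
*where $K_j$ is a real polynomial of degree at most $jd$. The polynomials may depend on $\mu,\ell,M,\kappa$, but not on the problem.*

Consider any recurrence with constant scalar coefficients, any number of auxiliary vectors in $\mathbb E^n$ and $\mathbb E^m$, one gradient per step, and at most $2d+1$ products per step. It has the form (3.1). Indeed, one of the matrices $A$, $A^\top$ is used at most $d$ times per step, and the two must alternate along any path from a gradient to a later point $y_k$. Examples are the Arrow–Hurwicz method, its augmented Lagrangian version, and their variants with momentum. By (1.5), iterations based on (1.4) with constant momentum are stationary of degree $d$.

**Theorem 2.** *Let $\rho_*\le\rho<1$, $J=\lfloor\ln\rho_*/\ln\rho\rfloor$ and $M\ge2\ell$. Suppose that the points $y_k$ of a stationary method of degree $d$ converge with ratio $\rho$ on all quadratic problems with $n=2$ and one constraint $Ax=0$ which satisfy Condition 1. Then*
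$$\delta_{Jd}\le C(\ell/M)^2, \tag{3.2}$$
*where $C$ depends only on $\rho$ and $\ell/\mu$.*

**Proof.** By scaling we may fix $\ell=1$. Put $\nu=(\ell+\mu)/2$ and $\Delta=(\ell-\mu)/2$. Take
$$A=(0,\sqrt\lambda),\qquad 1\le\lambda\le\kappa^2,\qquad f(x)=\tfrac12\langle x,Hx\rangle-\langle c,x\rangle .$$
Introduce the formal series $K(\lambda,\zeta)=\sum_{j\ge1}K_j(\lambda)\zeta^j$ and the matrix $\mathcal K=\operatorname{diag}(K(0,\zeta),K(\lambda,\zeta))$. Equation (3.1) gives
$$(1-\zeta)\sum_ky_k\zeta^k=W_H(\zeta)c,\qquad W_H=(I+\mathcal KH)^{-1}\mathcal K .$$
The left-hand side equals $x_*+(1-\zeta)\sum(y_k-x_*)\zeta^k$. Since $c$ is arbitrary, $W_H$ is holomorphic in the disc $\mathcal D=\{|\zeta|<1/\rho\}$ for every $H$ allowed by Condition 1. Moreover, $W_H(1)c=x_*$.

For $H_0=\operatorname{diag}(\nu,0)$ we have
$$W_{H_0}=\operatorname{diag}(U(\zeta),K(\lambda,\zeta)),\qquad U=\frac{K(0,\zeta)}{1+\nu K(0,\zeta)},\qquad U(0)=0,\quad U(1)=\frac1\nu .$$
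If $H=H_0+Z$ is also allowed, then $(I+W_{H_0}Z)W_H=W_{H_0}$. It follows that
$$(I+W_{H_0}Z)(I-W_HZ)=I ,$$
so $\det(I+W_{H_0}Z)$ has no zeros in $\mathcal D$. We use this for two choices of $Z$.

First let $Z=\operatorname{diag}(t,0)$ with $|t|\le\Delta$. Then $1+tU\ne0$, so $\Delta U$ omits the rays $(-\infty,-1]$ and $[1,\infty)$. The function $2\omega/(1+\omega^2)$ maps the unit disc conformally onto the complement of these rays. Hence
$$\Delta U=\frac{2\omega}{1+\omega^2},\qquad |\omega|<1,\qquad\omega(0)=0,\qquad\omega(1)=\rho_*, \tag{3.3}$$
with $\omega$ holomorphic in $\mathcal D$.

Next let $Z$ have zero diagonal and off-diagonal entries $t$, where $|t|\le M/2$. This leaves the restricted Hessian unchanged, and $\|H\|\le\ell+M/2\le M$. We obtain $1-t^2UK(\lambda,\cdot)\ne0$. Thus $\frac14M^2UK(\lambda,\cdot)$ omits $[1,\infty)$ and vanishes at zero. It therefore equals $4\chi/(1+\chi)^2$, where $\chi$ maps $\mathcal D$ holomorphically into the unit disc and $\chi(0)=0$. By Schwarz's lemma,
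$$|U(\zeta)K(\lambda,\zeta)|\le\frac{16\rho}{(1-\rho)^2M^2},\qquad|\zeta|\le1. \tag{3.4}$$

Suppose that (3.2) fails for every $C$. Then there is a sequence of parameters $M,\kappa,d$ and of methods for which $M^2\delta_{Jd}\to\infty$. By Montel's theorem we may assume that the functions $\omega$ converge locally uniformly to a function $\omega_\infty$. By (3.3), the limit is non-constant and takes its values in the open unit disc.

Choose a circle about zero, of radius less than one, on which $\omega_\infty$ has no zeros. Far enough along the sequence, $|U|$ is bounded away from zero on this circle. Inequality (3.4) and Cauchy's estimates give
$$\max_{1\le\lambda\le\kappa^2}|K_j(\lambda)|=O(M^{-2}),\qquad1\le j\le J .$$
By (1.3), $K_j(0)\to0$ for these $j$. Hence the Taylor coefficients of $U$ up to order $J$ tend to zero, and $\omega_\infty$ has a zero of order at least $J+1$ at the origin. Schwarz's lemma now gives $\rho_*=\omega_\infty(1)\le\rho^{J+1}$, contrary to the definition of $J$. □

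Since $\delta_{Jd}\ge q^{Jd}$, inequality (3.2) implies that $2Jd\ge4\Lambda-O(1)$ as $M\to\infty$ with $\rho,\mu,\ell,\kappa$ fixed. At ratio $\rho$, a reduction by the factor $\rho_*$ corresponds to at least $J$ steps. It therefore costs at least $4\Lambda-O(1)$ products.

## 4. METHODS WHICH ATTAIN THE LOWER BOUNDS

We first show that the constants in Theorems 1 and 2 are exact. Add the heavy-ball term [13] to the step (1.4):
$$[x_{k+1},u_{k+1}]=\Phi\bigl(x_k,u_k;\,\rho_*^2(x_k-x_{k-1})\bigr),\qquad\alpha=4/(\sqrt\ell+\sqrt\mu)^2. \tag{4.1}$$
Here and below, the iterates with indices $-1$ and $0$ coincide.

**Theorem 3.** *Let Condition 1 hold and let $\rho_*<\rho<1$. There are $c,C>0$, depending only on $\rho$ and $\ell/\mu$, with the following property. Suppose that $\delta_d\le cQ^{-2}$, or that $H$ is positive semi-definite and $\delta_d\le cQ^{-1}$. Then method (4.1) converges locally with ratio $\rho$. If in addition $f$ is quadratic, the constraints are linear and the method starts at zero, then $\|x_k-x_*\|\le CQ\rho^kR$.*

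**Proof.** Put $\gamma=Q$ in the first case and $\gamma=\sqrt Q$ in the second. For positive semi-definite $H$, the Cauchy–Schwarz inequality gives $\|PHP^\perp\|\le\sqrt{\ell M}$. Thus, in both cases,
$$\alpha\|PHP^\perp\|\le4\gamma,\qquad\alpha\|H\|\le4\gamma^2,\qquad\delta_d\gamma^2\le c .$$
Write $c=\eta^3$ with $0<\eta\le1$, and let $\xi_k=P^\perp x_k$ in the linearized iteration (1.6). Use the state vector
$$\bigl(Px_k,\ Px_{k-1},\ \gamma\xi_k/\eta,\ \gamma\xi_{k-1}/\eta,\ \eta v_k/\gamma\bigr).$$
If it has norm one, then
$$\|\alpha PH\xi_k\|\le4\eta,\qquad\|r\|\le11\gamma,\qquad\|v_k\|\le\gamma/\eta .$$
By (1.6), it follows that
$$\gamma\|\xi_{k+1}\|/\eta\le12\eta,\qquad\eta\|v_{k+1}\|/\gamma\le23\eta .$$

The iteration matrix $B$ therefore differs by at most $39\eta$ from a matrix $B_0$ which acts as the exact heavy-ball iteration on the first two components and as $(a,b,v)\mapsto(0,a,0)$ on the others. The matrix $B_0$ is an orthogonal sum of fixed nilpotent blocks and blocks
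$$\begin{bmatrix}1+\rho_*^2-\alpha\lambda&-\rho_*^2\\1&0\end{bmatrix},\qquad\mu\le\lambda\le\ell .$$
These blocks have spectral radius $\rho_*$ and form a compact family depending only on $\ell/\mu$. Their resolvents are uniformly bounded on the circle of radius $(\rho+\rho_*)/2$. Hence $\|B_0^j\|\le\rho^j/2$ for some $j=j(\rho,\ell/\mu)$.

For sufficiently small $\eta$ we have $\|B^j\|\le\rho^j$, and so $\|B^k\|\le C\rho^k$ for all $k$. This proves local convergence. For a quadratic problem the linearization is exact. In that case $\|v_0\|\le4QR$, so the initial state has norm $O(QR)$, and the last assertion follows. □

Consider deterministic methods whose total number of calls is bounded independently of the problem and its dimensions. Let $N(\varepsilon)$ be the least number of products with which such a method guarantees $\|\tilde x-x_*\|\le\varepsilon R$ under Condition 2. Let $N_{\rm quad}(\varepsilon)$ be the same quantity for quadratic $f$.

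**Corollary 2.** *Fix $\mu,\ell,\kappa$, and let $M\to\infty$.*

(a) *The lower and upper limits of $N_{\rm quad}(\varepsilon)\ln(1/\rho_*)/\ln(1/\varepsilon)$ as $\varepsilon\to0$ are both $(2+o(1))\Lambda$.*

(b) *Fix $\rho\in(\rho_*,\sqrt{\rho_*})$. The least degree of a stationary method converging with ratio $\rho$ on all quadratic problems with constraints $Ax=0$ which satisfy Condition 1 is $2\Lambda+O(1)$. For the convex problems among them, degree $\Lambda+O(1)$ suffices.*

**Proof.** For (a), use Theorem 1 with $s=\lfloor\Lambda/2\rfloor$, and Theorem 3 with $d=\Lambda+O(1)$ and $\rho$ arbitrarily close to $\rho_*$. For (b), use Theorem 2 with $J=1$, and Theorem 3. □

The constant $c$ in Theorem 3 depends on $\ell/\mu$. To remove this dependence, we extrapolate the multipliers together with the variables. Put
$$\alpha=\frac1{4\ell},\qquad\theta=\sqrt{\frac\mu{8\ell}},\qquad\beta=\frac{1-\theta}{1+\theta},$$
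and consider the method
$$\begin{gathered}y_k=x_k+\beta(x_k-x_{k-1}),\qquad\hat u_k=u_k+\beta(u_k-u_{k-1}),\\ [x_{k+1},u_{k+1}]=\Phi(y_k,\hat u_k;0).\end{gathered} \tag{4.2}$$
Note that $\theta<1/2$. From now on, $c$ is a sufficiently small absolute constant, $C$ denotes absolute constants independent of $c$, and $\delta=\delta_d$.

**Theorem 4.** *If Condition 1 holds and $\delta\le cQ^{-2}$, then method (4.2) converges locally with ratio $1-\theta$.*

**Proof.** We first show that each eigenvalue $t$ of the derivative of $\Phi(\cdot,\cdot\,;0)$ either satisfies $|t|\le1/8$ or is real and lies in $[0,1-\theta^2]$.

Let $|t|>1/8$, and let $[x,v]$ be a complex eigenvector. Put $S=I-\alpha H$, so that $\|S\|\le2Q$. By (1.5),
$$z=Sx-v,\qquad tx=Fz,\qquad(t-1)v=(I-F)z .$$
In particular, $z\ne0$. Put $z_1=Pz$ and $z_2=P^\perp z$. Eliminating $x$ and $v$, and using $Pv=0$, we obtain
$$tz_1=PSFz,\qquad t(F-tI)z=(1-t)SFz. \tag{4.3}$$

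The normal component of the second equation gives
$$|t|(|t|-\delta)\|z_2\|\le2Q|1-t|\,(\|z_1\|+\delta\|z_2\|).$$
Now $|1-t|/|t|^2\le72\min(1,|1-t|)$. For small $c$ the term with $\delta\|z_2\|$ can therefore be absorbed, and
$$\|z_2\|\le CQ\min(1,|1-t|)\,\|z_1\|. \tag{4.4}$$
Hence $z_1\ne0$, and we normalize so that $\|z_1\|=1$.

Let $h=\alpha z_1^*Hz_1\in[2\theta^2,1/4]$, where the asterisk denotes the conjugate transpose. The first equation of (4.3), together with (4.4), yields
$$|1-t-h|=|z_1^*SEz_2|\le CQ^2\delta|1-t|\le|1-t|/2. \tag{4.5}$$
In particular, $t\ne1$.

Put $a=\|Ez_2\|^2$ and $b=z_2^*Ez_2$; both numbers are real. Multiplying the second equation of (4.3) by $(Fz)^*/(1-t)$, we find that
$$\frac{t\,[1+a-t(1+b)]}{1-t}=(1+b)t+\frac{a-b}{1-t}+b-a$$
is real. Consequently,
$$\operatorname{Im}t\cdot\Bigl[1+b+\frac{a-b}{|1-t|^2}\Bigr]=0 .$$
By (4.4), $a$ and $|b|$ are at most $Cc\min(1,|1-t|^2)$. The bracket is therefore positive, and $t$ is real. Inequality (4.5) now gives $2h/3\le1-t\le2h$, which proves the claim.

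The eigenvalues of the derivative of (4.2) are the roots of
$$\chi^2-(1+\beta)t\chi+\beta t=0 .$$
If $0\le t\le1-\theta^2=4\beta/(1+\beta)^2$, the discriminant is non-positive, and $|\chi|=\sqrt{\beta t}\le1-\theta$. If $|t|\le1/8$, then $8|\chi|^2\le2|\chi|+1$, so $|\chi|\le1/2$. It remains to apply Ostrowski's theorem. □

For convex problems the same method converges globally, with less accurate multipliers.

**Theorem 5.** *If Condition 2 holds and $\delta\le cQ^{-1}$, then method (4.2), started at zero, satisfies*
$$\|x_k-x_*\|\le C(M/\mu)^4(1-\theta)^{k/2}R .$$

**Proof.** We use the variables of (1.6), in which the solution is zero and $X=\ker A$. Put
$$\bar x_k=Px_k,\quad\bar y_k=Py_k,\quad\xi_k=P^\perp x_k,\quad G_k=P\varphi_x(y_k),\quad\omega_k=\tfrac M2\|P^\perp y_k\|^2 .$$
Then $\bar x_{k+1}=\bar y_k-\alpha G_k$.

*The tangential motion.* The function
$$D_k(x)=\varphi(x)-\varphi(y_k)-\langle\varphi_x(y_k),x-y_k\rangle$$
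is non-negative, and $D_k(\bar y_k)\le\omega_k$. Its restriction to $X$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient. By non-negativity, the gradient of this restriction at $\bar y_k$ has squared norm at most $2\ell\omega_k$. Hence, for $x\in X$,
$$\tfrac\mu4\|x-\bar y_k\|^2-\omega_k\le D_k(x)\le2\omega_k+\ell\|x-\bar y_k\|^2. \tag{4.6}$$
The left inequality follows from strong convexity at the midpoint of $x$ and $\bar y_k$.

Define
$$s_k=\frac{\bar x_k-(1-\theta)\bar x_{k-1}}\theta,\qquad\hat s_k=(1-\theta)s_k+\theta\bar y_k,\qquad V_k=\varphi(\bar x_k)+\frac\mu4\|s_k\|^2 .$$
Since $(1+\theta)\bar y_k=\bar x_k+\theta s_k$, we have $\theta s_{k+1}=\theta\hat s_k-\alpha G_k$. The function $\varphi-D_k$ is affine on $X$ with gradient $G_k$, and $\varphi(0)=0$. Therefore
$$\varphi(\bar x_{k+1})-(1-\theta)\varphi(\bar x_k)=\theta\langle G_k,\hat s_k\rangle-\alpha\|G_k\|^2+D_k(\bar x_{k+1})-(1-\theta)D_k(\bar x_k)-\theta D_k(0).$$
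Using $\mu/4=\theta^2/(2\alpha)$ and the convexity of the squared norm, we also have
$$\tfrac\mu4\|s_{k+1}\|^2\le(1-\theta)\tfrac\mu4\|s_k\|^2+\theta\tfrac\mu4\|\bar y_k\|^2-\theta\langle G_k,\hat s_k\rangle+\tfrac\alpha2\|G_k\|^2 .$$

We add these two relations and use the following consequences of (4.6):
$$D_k(0)\ge\tfrac\mu4\|\bar y_k\|^2-\omega_k,\qquad\tfrac\alpha2\|G_k\|^2\ge2D_k(\bar x_{k+1})-4\omega_k .$$
The result is
$$V_{k+1}\le(1-\theta)V_k-\tfrac12a_k^2+5\omega_k,\qquad a_k=\bigl[D_k(\bar x_k)+D_k(\bar x_{k+1})\bigr]^{1/2}. \tag{4.7}$$

*The normal motion.* Convexity and smoothness on the whole space give $\|\varphi_x(x)-\varphi_x(y_k)\|^2\le2MD_k(x)$. Comparing two successive gradients with $\varphi_x(\bar x_k)$, we obtain
$$\|\varphi_x(y_k)-\varphi_x(y_{k-1})\|\le\sqrt{2M}\,(a_k+a_{k-1}).$$
Put $r_k=P^\perp(y_k-\alpha\varphi_x(y_k))$. By (1.6), $v_{k+1}=r_k-\xi_{k+1}$. For $k\ge2$ it follows that
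$$\xi_{k+1}=E\bigl[(r_k-r_{k-1})-\beta(r_{k-1}-r_{k-2})+P^\perp y_k\bigr].$$
Since $P^\perp y_k=(1+\beta)\xi_k-\beta\xi_{k-1}$, this gives
$$\|\xi_{k+1}\|\le C\delta\Bigl[\sum_{j=k-3}^k\|\xi_j\|+\alpha\sqrt M\sum_{j=k-2}^ka_j\Bigr]. \tag{4.8}$$

Initially $\|x_0\|+\|v_0\|\le2QR$. By (1.5), each step multiplies a common bound on the preceding iterates by at most $CQ$. Thus $\|\xi_k\|\le CR_1$ for $k\le2$, where $R_1=Q^3R$.

*Combining the estimates.* For $K\ge0$, put
$$\Xi_K^2=\sum_{k=-1}^{K+1}(1-\theta)^{-k}\|\xi_k\|^2,\qquad S_K^2=\sum_{k=0}^K(1-\theta)^{-k}a_k^2 .$$
Adjacent weights differ by a factor of at most two. Hence (4.8) gives
$$\Xi_K\le CR_1+C\delta\bigl(\Xi_K+\alpha\sqrt M\,S_K\bigr).$$
For small $c$, it follows that
$$M\Xi_K^2\le CMR_1^2+Cc^2S_K^2. \tag{4.9}$$

Multiply (4.7) by $(1-\theta)^{-k}$ and sum over $0\le k\le K$. Since $V_0\le\ell R^2$, we obtain
$$(1-\theta)^{-K}V_{K+1}+\tfrac12S_K^2\le V_0+CM\Xi_K^2\le CMR_1^2+Cc^2S_K^2 .$$
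Choose $c$ so that the last term is at most $S_K^2/4$. Then $S_K^2\le CMR_1^2$ and $V_{K+1}\le CMR_1^2(1-\theta)^K$. By (4.9), also $\Xi_K\le CR_1$. The theorem now follows from $\|x_k\|^2\le2V_k/\mu+\|\xi_k\|^2$. □

**Corollary 3.** *Let $\kappa\ge2$, $\ell\ge2\mu$, $M\ge9\ell$ and $0<\varepsilon\le(\mu/M)^2$. Then $N(\varepsilon)$ lies between two positive absolute multiples of*
$$\kappa\sqrt{\ell/\mu}\;\ln(M/\ell)\,\ln(1/\varepsilon).$$
*Method (4.2) attains this order with $O(\sqrt{\ell/\mu}\,\ln(1/\varepsilon))$ gradient calls, which is also of optimal order.*

**Proof.** In this range, $\ln(1/q)$ and $\ln(1/\rho_*)$ are within absolute factors of $1/\kappa$ and $\sqrt{\mu/\ell}$, respectively. Moreover, $\Lambda\ge2$, $\rho_*>1/6$ and $\varepsilon\le1/324$.

For the lower bounds, apply Theorem 1 with $s=\lfloor\Lambda/2\rfloor\ge\Lambda/4$ and the largest $k$ such that $\rho_*^k>5\varepsilon$. This $k$ is at least two and is of order $\sqrt{\ell/\mu}\,\ln(1/\varepsilon)$.

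For the upper bounds, apply Theorem 5 with
$$d=\bigl\lceil\ln(2Q/c)/\ln(1/q)\bigr\rceil=O(\kappa\ln Q).$$
Since $(M/\mu)^4\le\varepsilon^{-2}$, it suffices to take $O(\theta^{-1}\ln(1/\varepsilon))$ steps, each with one gradient call and $2d+2$ products. □

Randomized methods have not been treated. We have also not determined whether the doubling in Theorem 2 extends to all deterministic methods, or whether the order in Corollary 3 can be attained globally when $f$ is convex only on $X$.
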